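# Intrinsic noise makes linear recurrent neural network learning globally convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic noise influences which solution a recurrent neural network (RNN) learns. Can it also make a network solve a task that it would otherwise never solve? We prove that it can, in the noisy linear RNN model of Vastola and Rajan. Without noise, gradient flow from balanced weights preserves a topological constraint on the learned filter, and can remain bounded away from the target forever. Any positive amount of isotropic noise removes this obstruction. For almost every target filter of order $n$ and every width $N\ge n$, the total loss then tends to zero from *every* stable, minimal, balanced initialization. The reason is that noise turns a conserved matrix into an increasing one, whose smallest eigenvalue bounds the network's distance from uncontrollability. Since the weights diverge during learning, the proof also requires a gradient inequality that remains valid at infinity. The same argument gives global convergence without noise from an explicit open set of initializations.

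## 1 Introduction

Linear RNNs trained to filter white noise are among the few recurrent models whose learning can be studied analytically. Bordelon et al. (2025) derived reduced dynamics for an integrator and an oscillator. For targets with more time scales, they observed repeated eigenvalue collisions that their methods could not describe.

Vastola and Rajan (2026) added intrinsic noise to this model. For a target with one time scale, they found that noise selects quiet directions, unbalances the read-in and readout, and can cause learning to collapse when weight scales are limited. Their assessment is that noise changes the solution without necessarily improving it.

One of their equations suggests another possibility. In their rank-one reduction, the read-in and readout amplitudes obey $\frac{d}{d\tau}(u^2-v^2)=\sigma^2v^2/c$, where $c$ is the learned decay rate. Noise thus breaks a conservation law, and always in the same direction. Conservation laws restrict where learning can go, so we ask: **can intrinsic noise turn a failing training run into a successful one?** We answer this for the full dynamics, with no low-rank ansatz and no restriction on the initialization scale.

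We make three contributions.

- We show that **noise-free learning from balanced weights can fail permanently**. When the width equals the target's order $n$, minimal balanced networks fall into $n+1$ classes, and at least $n$ of these classes fail.
- We show that **isotropic noise makes the network uniformly controllable** for the rest of training.
- We prove that **noise makes learning globally convergent** from all of these initializations, for almost every target, as soon as the network is wide enough to represent it.

## 2 Mathematical formulation

We use the model of Vastola and Rajan (2026) without weight regularization. A network of $N$ neurons obeys
$$\dot r=Ar+u\,x(t)+G\eta(t),\qquad A=W-\gamma I,$$
and outputs $v^Tr$. The input $x$ and the noise $\eta$ are independent white noise processes. The noise covariance is $S=GG^T$, and we may take $G=S^{1/2}$.

Write $\theta=(u,v,A)$, with norm $\|\theta\|^2=|u|^2+|v|^2+\|A\|^2$, where $\|A\|$ is the Frobenius norm. We call $\theta$ *stable* if all eigenvalues of $A$ have negative real part. It is *controllable* if the vectors $A^ju$ span $\mathbb R^N$, *observable* if the vectors $(A^T)^jv$ do, and *minimal* if both hold.

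### 2.1 Objective function and targets

The learned filter is $f(t)=v^Te^{At}u$, and the loss is
$$J(\theta)=\frac12\int_0^\infty [f(t)-f_*(t)]^2+|v^Te^{At}G|^2\,dt. \tag{1}$$
For stable $\theta$, the noise term equals $\frac12\operatorname{tr}(SQ)$, where
$$Q=\int_0^\infty e^{A^Tt}vv^Te^{At}\,dt .$$
This matrix is positive definite exactly when the network is observable.

We identify a filter $f$ with its Laplace transform $F$, and write $\|F\|$ for the $L^2$ norm of $f$. Let $\mathcal R_k$ be the set of stable filters of *order* $k$. These are the fractions $p/d$ of coprime real polynomials in which $d$ is monic of degree $k$, all roots of $d$ lie in the open left half-plane, and $\deg p<k$. Thus $\mathcal R_k$ is an open subset of $\mathbb R^{2k}$, and $\mathcal R_0=\{0\}$. The target $F_*$ belongs to $\mathcal R_n$ for some $n\geq1$.

A *partial fit* is a critical point of $F\mapsto\|F-F_*\|^2$ on $\mathcal R_k$ for some $0\le k<n$. Its error $E=F-F_*$ vanishes at least twice at $-\lambda$ for each pole $\lambda$ of $F$ (Meier and Luenberger, 1967). We call the target **regular** if every partial fit has the following properties.

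- **(R1)** Its poles are simple, and the Hessian on $\mathcal R_k$ is nonsingular.
- **(R2)** $E$ has no zero on the imaginary axis, and $\lim_{s\to\infty}sE(s)\ne0$.
- **(R3)** In the open right half-plane, the zeros of $E$ are exactly double at the points $-\lambda$ and simple elsewhere.

**Lebesgue-almost every target of each order is regular** (Appendix C). So is every leaky integrator $e^{-c_*t}$ and every damped oscillator $e^{-c_*t}\cos\omega_*t$.

### 2.2 Learning dynamics

All weights follow the gradient flow $d\theta/d\tau=-\nabla J$. This ODE is defined on the stable set. However, $J$ need not blow up at the boundary of that set, since a marginal mode may be invisible to the readout. We must therefore say how learning continues if the boundary is reached.

We use a barrier of vanishing strength. With $\lambda_i$ the eigenvalues of $A$, let
$$J_\beta=J+\beta B,\qquad B(A)=\sum_{i,j}\log\Big|1-\frac1{\lambda_i+\lambda_j}\Big|\ \ge 0. \tag{2}$$
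For $\beta>0$, the gradient flow $\theta_\beta(\tau)$ of $J_\beta$ from a stable $\theta_0$ exists for all $\tau\ge0$. A **learning trajectory** is any locally uniform limit of these flows along a sequence $\beta\to0$.

Learning trajectories always exist, and they coincide with ordinary gradient flow for as long as that flow remains stable (Appendix A). Our results hold for all of them.

## 3 Without noise, balanced networks can be trapped

The matrix version of $u^2-v^2$ is the *imbalance*
$$C=uu^T-vv^T+AA^T-A^TA .$$
Replacing $A$ by $W$ does not change it. A network is *balanced* if $C=0$, as happens when $W$ is normal and $v=\pm u$. Every filter of order $N$ has a balanced minimal realization, namely one of least norm (Helmke, 1993).

The *signature* $(n_+,n_-)$ of a filter counts the positive and negative eigenvalues of the integral operator with kernel $f(t+t')$. The two counts add up to the order. Their difference is the Cauchy index, which separates the filters of order $N$ into $N+1$ classes (Brockett, 1976).

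**Theorem 1.** *Let $S=0$, and let $\theta_0$ be stable, minimal and balanced. Let its filter have signature $(n_+,n_-)$ and the target have signature $(n_+^*,n_-^*)$. If $n_+<n_+^*$ or $n_-<n_-^*$, then $\inf_\tau J(\theta(\tau))>0$ along every learning trajectory.*

The proof is in Appendix B. When $N=n$, at most one of the $n+1$ classes can succeed.

Width alone does not remove the problem. If $W$ is symmetric and $u=v$, both properties persist, so $f\ge0$ throughout training. No such network learns an oscillator, however many neurons it has.

## 4 Noise produces controllability

**Noise increases the imbalance.** Changes of basis preserve the filter but not the noise term. Differentiating along them gives (Appendix A)
$$\boxed{\ \frac{dC}{d\tau}=SQ+QS\ } \tag{3}$$
for every $\beta\ge0$. Without noise, $C$ is conserved. With isotropic noise $S=\sigma^2I$, we have $dC/d\tau=2\sigma^2Q\succeq0$. An observable network with $C(0)\succeq0$ therefore acquires a positive definite imbalance immediately, and never loses it.

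**Positive imbalance keeps every mode connected to the input.** For any complex $z$,
$$(A-z)(A-z)^*+uu^T=C+(A-z)^*(A-z)+vv^T\succeq C .$$
Hence $C\succeq\epsilon I$ implies
$$\boxed{\ |y^Tu|^2+|y^T(A-z)|^2\ge\epsilon|y|^2\quad\text{for all }y\in\mathbb C^N,\ z\in\mathbb C\ } \tag{4}$$
This is the controllability test of Hautus (1969), with a margin of $\sqrt\epsilon$ in the sense of Eising (1984). The margin does not deteriorate as the weights grow.

## 5 Noise makes learning globally convergent

**Theorem 2.** *Let $S=\sigma^2I$, let the target be regular of order $n\le N$, and let $\theta_0$ be stable. Suppose that either*

*(a) $\sigma>0$, $C(\theta_0)\succeq0$, and $\theta_0$ is observable; or*

*(b) $\sigma\ge0$ and $C(\theta_0)\succ0$.*

*Then every learning trajectory from $\theta_0$ satisfies*
$$\boxed{\ \lim_{\tau\to\infty}J(\theta(\tau))=0\ }$$
*More precisely, for each $\delta>0$ there are $T$ and $\beta_0>0$ such that $J(\theta_\beta(\tau))\le\delta$ whenever $\tau\ge T$ and $0<\beta\le\beta_0$. These conclusions also hold for every initial condition in a neighborhood of $\theta_0$.*

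Case (a) contains every initialization in Theorem 1. It also contains every stable, controllable network with normal $W$ and $v=\alpha u$, where $0<|\alpha|\le1$. The initial weights and the noise level may both be arbitrarily small.

**An example.** Take the target $e^{-c_*t}\cos\omega_*t$ with $\omega_*\neq0$, and initialize two neurons with
$$W=\operatorname{diag}(\alpha,-\alpha),\qquad u=v=(\alpha,\alpha)^T,\qquad 0<\alpha<\gamma .$$
Without noise, $J\ge\frac12\int_0^\infty\min(f_*,0)^2\,dt>0$ forever. With any $\sigma>0$, the loss tends to zero, even though it now includes the variance caused by the noise.

**Two hypotheses cannot be dropped.** A network with $N<n$ cannot approximate the target, because its kernel $f(t+t')$ has rank at most $N$. Observability is needed in (a) because the rank-one ansatz of Vastola and Rajan is invariant under learning and produces only single exponentials.

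## 6 Frequency runaway cannot stall learning

The proof of Theorem 2 starts from a count of zeros. Suppose learning stalls at a filter of order $k$, while $m$ eigenvalues of $A$ converge inside the left half-plane. By (4), all $m$ modes remain available to gradient flow. This forces the limiting error to have $m+k$ zeros. Its numerator has degree at most $n+k-1$, so $m<n\leq N$.

Some eigenvalue must therefore approach the imaginary axis or infinity. The second possibility resembles the frequency runaway that Vastola and Rajan found with frozen read-in and readout weights. It cannot be excluded by bounding the parameters: the noise term is at least $\sigma^2\|F\|^2/(2|u|^2)$, so successful noisy trajectories are themselves unbounded. We use the following inequality instead.

**Proposition 3.** *Let $S$ be zero or positive definite, and let the target be regular of order $n\le N$. Fix $\epsilon>0$ and $J_\infty>0$. There is a constant $K\geq1$ with the following property. If $\beta\ge0$, $\theta$ is stable, $C(\theta)\succeq\epsilon I$, and $|J_\beta(\theta)-J_\infty|\le1/K$, then*
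$$\boxed{\ \xi+K\xi^{5/4}\ \ge\ 2\,[J_\beta(\theta)-J_\infty]+\frac1{K\|\theta\|^2}\ } \tag{5}$$
*where $\xi=\|\theta\|\,\|\nabla J_\beta(\theta)\|+\beta^{1/3}$.*

Both the coefficient $2$ and the last term matter. Let $\ell$ be the distance traveled in parameter space. The coefficient $2$ makes the excess loss decay at least as fast as $\ell^{-2}$. The last term, which comes from the escaping eigenvalue, then subtracts a multiple of $\ell^{-2}\log\ell$. The excess must become negative, so the loss crosses every positive level in finite time.

We prove Proposition 3 in Appendix D and deduce Theorem 2 in Appendix E.

## 7 Discussion

In this model, noise can determine whether learning succeeds. The pressure to reduce output variance steadily increases the imbalance, and positive imbalance prevents any mode from disconnecting from the input. The effect is deterministic. It comes from the averaged loss and needs no gradient fluctuations. It complements work on how noise selects among RNN solutions (Schuessler et al., 2024; Qian and Pehlevan, 2026; Vastola and Rajan, 2026).

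The closest convergence guarantees use additional structure. Hardt et al. (2018) run projected stochastic gradient descent in a canonical form. They need either a condition on the target's characteristic polynomial or extra states. Umenberger et al. (2022) prove global convergence for a filtering problem by adding a regularizer that enforces nondegeneracy, together with a reconditioning step. Both works give rates, which we do not. Theorem 2 instead covers unregularized training of all weights, at minimal width, for almost every target of every order. We know of no earlier guarantee of this kind, with or without noise.

Several ingredients have precedents. Counting zeros to exclude spurious critical points is classical in system identification (Söderström and Stoica, 1982), and Tang et al. (2021) prove a related statement for minimal controllers. Umenberger et al. note that Brockett's classes obstruct methods that preserve minimality. Theorem 1 shows that balanced gradient flow meets the same obstruction. Cohen-Karlik et al. (2023) also use the persistence of balance in linear RNNs.

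Imbalance is conserved in feedforward linear networks (Arora et al., 2018), where it can guarantee convergence (Min et al., 2021). Our derivation of (3) follows the broken-symmetry method of Kunin et al. (2021), and its scalar case is due to Vastola and Rajan. What is new here is the route from noise to uniform controllability, and the inequality (5).

**Limitations and future work.** Proposition 3 allows anisotropic noise, but (3) is then no longer monotone, so Theorem 2 assumes isotropy. We assume scalar input and output, and exclude a null set of targets. Independent Gaussian weights typically have indefinite imbalance and are not covered. Theorem 1 requires exact balance, and Theorem 2(b) shows that positive imbalance supplied at initialization can substitute for noise. Convergence times and finite step sizes remain to be studied.

## A Learning trajectories and derivation of the imbalance law

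This appendix establishes the facts used in Sections 2.2 and 4.

**The barrier.** With $L=A\otimes I+I\otimes A$, we have $B=\log\det(I-L)-\log\det(-L)$. So $B$ is smooth on the stable set and invariant under changes of basis.

Each term in (2) is nonnegative, and the spectrum is closed under conjugation. Writing $a=\min_i|\operatorname{Re}\lambda_i|$, we obtain
$$\log\Big(1+\frac1{2a}\Big)\le B\le N^2\log\Big(1+\frac1{2a}\Big). \tag{6}$$
Differentiate the determinants and use $(c-L)^{-1}=\int_0^\infty e^{-ct}e^{At}\otimes e^{At}\,dt$ for $c=0,1$. This gives
$$DB(A)[M]=\operatorname{tr}(\chi(A)M),\qquad \chi(z)=2\sum_j\Big[\frac1{-z-\lambda_j}-\frac1{1-z-\lambda_j}\Big].$$
The function $\chi$ is analytic in the open left half-plane. For $z$ in that half-plane and any eigenvalue $\lambda$,
$$|\chi(z)|\le\frac{4N}{|\operatorname{Re}z|},\qquad \operatorname{Re}\chi(\lambda)\ge\frac1{|\operatorname{Re}\lambda|}-2N. \tag{7}$$
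For the second bound, each fraction $1/(-\lambda-\lambda_j)$ has positive real part, and we keep the one with $\lambda_j=\bar\lambda$.

**Existence.** Energy dissipation and the Cauchy–Schwarz inequality give
$$\|\theta_\beta(\tau)-\theta_\beta(\tau')\|^2\le J_\beta(\theta_0)\,|\tau-\tau'| .$$
Also $\beta B\le J_\beta(\theta_0)$. For $\beta>0$, (6) therefore confines the flow to a compact subset of the stable set on each bounded time interval. Hence the flow exists for all time.

The Arzelà–Ascoli theorem provides limits as $\beta\to0$. By continuous dependence on parameters, every limit agrees with ordinary gradient flow on that flow's interval of existence. Fatou's lemma in (1) gives, along the chosen sequence,
$$J(\theta(\tau))\le\liminf J(\theta_\beta(\tau)). \tag{8}$$

**The imbalance law.** For symmetric $M$, consider the change of basis
$$(u,v,A)\mapsto(e^{hM}u,\ e^{-hM}v,\ e^{hM}Ae^{-hM}).$$
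It preserves $f$ and $B$, and sends $Q$ to $e^{-hM}Qe^{-hM}$. Its generator is
$$X_M=(Mu,\,-Mv,\,MA-AM)=\tfrac12\nabla\operatorname{tr}(MC).$$
Therefore
$$\frac d{d\tau}\operatorname{tr}(MC)=-2\,DJ_\beta[X_M]=\operatorname{tr}\big(M(SQ+QS)\big).$$
Since $M$ is arbitrary, (3) follows.

## B Characterization of the noise-free obstruction

This appendix proves Theorem 1.

**Balance implies a symmetry.** At initialization, $(u,v,A)$ and $(v,u,A^T)$ are minimal realizations of the same filter. Two minimal realizations are related by a unique change of basis. So there is a unique invertible $T$ with
$$TA=A^TT,\qquad Tu=v,\qquad T^Tu=v .$$
Its transpose satisfies the same equations, so $T$ is symmetric.

Choose an orthonormal basis in which $T=\operatorname{diag}(t_i)$. Then $v_i=t_iu_i$ and $t_iA_{ij}=t_jA_{ji}$. Since $C=0$,
$$0=\sum_iC_{ii}\log|t_i|=\sum_iu_i^2(1-t_i^2)\log|t_i|+\sum_{i<j}A_{ij}^2\Big(1-\frac{t_i^2}{t_j^2}\Big)\log\Big|\frac{t_i}{t_j}\Big| .$$
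Every term on the right is nonpositive, so every term vanishes. The span of the basis vectors with $|t_i|=1$ therefore contains $u$ and is invariant under $A$. By controllability it is all of $\mathbb R^N$. Thus $T^2=I$.

**The symmetry persists.** The map $(u,v,A)\mapsto(Tv,Tu,TA^TT)$ is a linear isometry that fixes $\theta_0$. When $S=0$, it preserves $J_\beta$. It therefore fixes each $\theta_\beta(\tau)$, and hence every learning trajectory. Consequently,
$$f(t+t')=(e^{At}u)^T\,T\,(e^{At'}u)$$
throughout training.

Initially the components of $e^{At}u$ are linearly independent, so $T$ has signature $(n_+,n_-)$. At every later time, the form $\iint f(t+t')\phi(t)\phi(t')\,dt\,dt'$ has at most $n_+$ positive directions.

Suppose $n_+<n_+^*$. Choose an $n_+^*$-dimensional space of compactly supported continuous functions on which the target's form is positive definite. The form of any filter sufficiently close to $f_*$ in $L^2$ is also positive definite there. So $f$ stays a fixed distance from $f_*$. The case $n_-<n_-^*$ is the same with signs reversed. ∎

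## C Almost every target is regular

Here and below we use the complex-bilinear pairing $\langle\phi,\psi\rangle=\int_0^\infty\phi(t)\psi(t)^T\,dt$ of scalar or row-valued filters. In terms of Laplace transforms,
$$\Big\langle\phi,\frac1{s-\lambda}\Big\rangle=\phi(-\lambda),\qquad\Big\langle\phi,\frac1{(s-\lambda)^2}\Big\rangle=-\phi'(-\lambda),$$
and similarly for higher powers. So $\phi$ is orthogonal to all strictly proper fractions with a given stable denominator exactly when it vanishes, with multiplicity, at the negatives of that denominator's roots.

**Genericity.** Fix $k<n$. The tangent space of $\mathcal R_k$ at $p/d$ is $\{b/d^2:\deg b<2k\}$. Being a partial fit thus amounts to $2k$ interpolation conditions on $E$.

The tangent space at the target $p_*/d_*$ is $\{b/d_*^2:\deg b<2n\}$. By Hermite interpolation, varying the target can independently adjust any conjugation-symmetric set of at most $2n$ such conditions in the closed right half-plane. One of them may instead prescribe the coefficient of $1/s$ at infinity.

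The pairs $(F,F_*)$ in which $F$ is a partial fit therefore form a manifold $\Gamma$ of dimension $2n$. Pairs with singular Hessian are the critical points of the projection $\Gamma\to\mathcal R_n$. Their targets form a null set by Sard's theorem.

The projection $\Gamma\to\mathcal R_k$ is a submersion. So the pairs in which $F$ has a repeated pole are null in $\Gamma$, and their targets are null in $\mathcal R_n$. This handles (R1).

A violation of (R2) or (R3) imposes additional real conditions, and may introduce a free location for the extra zero:

| Violation | Extra conditions | Free parameters |
|---|---|---|
| Zero at $0$, or extra zero at $\infty$ | 1 | 0 |
| Zeros at $\pm i\omega$, $\omega\neq0$ | 2 | 1 |
| Triple zero at some $-\lambda$ | 1 or 2 | 0 |
| Another double zero, real | 2 | 1 |
| Another double zero, nonreal | 4 | 2 |

At a solution, the total number of conditions is at most $n+k-1<2n$, because $E\neq0$ has a numerator of at most that degree. The conditions are therefore independent. In each case the solutions form manifolds of dimension at most $2n-1$, whose images in $\mathcal R_n$ are null. ∎

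**Examples.** For both the integrator and the oscillator, $F_*$ has no zeros in the closed right half-plane and $f_*(0)=1$. So the partial fit $F=0$ satisfies (R1)–(R3).

It remains to check $k=1$ for the oscillator with $\omega_*\neq0$. The required double zero exhausts the numerator of $E$, which gives (R2) and (R3). For $F=a/(s+\mu)$, the squared error is strictly convex in $a$, with minimum $\|F_*\|^2-2\mu F_*(\mu)^2$. The derivative of this minimum is a positive multiple of
$$\frac{(\mu-c_*)(\mu+c_*)^2}{3\mu+c_*}-\omega_*^2 .$$
This vanishes only for $\mu>c_*$, where its derivative is positive. Hence (R1) holds.

## D Derivation of the gradient inequality

This appendix proves Proposition 3 by contradiction. Suppose that a counterexample $(\theta,\beta)$ exists for each $K=1,2,\dots$. We suppress the sequence index and pass to subsequences freely. The symbols $\lesssim$ and $O(\cdot)$ hide constants that are independent of this index.

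Write
$$\rho=\|\theta\|,\qquad\rho_0=\sqrt{|u|^2+|v|^2},\qquad g=\|\nabla J_\beta\| .$$
Since $\rho^2\ge\operatorname{tr}C\ge\epsilon$, the failure of (5) implies $\xi\to0$. We also have $J_\beta\to J_\infty$, $g\le\xi/\rho\lesssim\xi$, and $\beta\le\xi^3$.

### D.1 First variations

Let $R=(sI-A)^{-1}$, $V=v^TR$, $F=Vu$ and $E=F-F_*$, so that $2J=\|E\|^2+\|VG\|^2$.

The variation $\delta v=y$ gives $\delta V=y^TR$. The variation $\delta A=zy^T$ gives $\delta V=(Vz)\,y^TR$. By linearity, for all complex $y$ and $z$,
$$y^T\nabla_vJ_\beta=\langle E,y^TRu\rangle+\langle VS,y^TR\rangle, \tag{9}$$
$$z^T(\nabla_AJ_\beta)y=\langle E,(Vz)y^TRu\rangle+\langle VS,(Vz)y^TR\rangle+\beta\,y^T\chi(A)z. \tag{10}$$
Rescaling $u$ and $v$ gives
$$\langle E,F\rangle=u^T\nabla_uJ_\beta,\qquad\|VG\|^2=v^T\nabla_vJ_\beta-u^T\nabla_uJ_\beta\le\rho_0g\le\xi. \tag{11}$$

Now let $y$ be a left eigenvector, $y^TA=\lambda y^T$. By (4), we may normalize $y^Tu=1$, and then $|y|\le\epsilon^{-1/2}$. Put $w=|Gy|\lesssim1$ and $Z=VSy$, so that $\|Z\|\le\sqrt\xi\,w$. Since $y^TR=y^T/(s-\lambda)$, equations (9) and (10) become
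$$(E+Z)(-\lambda)=O(\xi), \tag{12}$$
$$\Big\langle E+Z,\frac{Vz}{s-\lambda}\Big\rangle+\beta\chi(\lambda)\,y^Tz=O(|z|g). \tag{13}$$

### D.2 Splitting the spectrum

We may assume that each eigenvalue converges in $\mathbb C\cup\{\infty\}$. Call it *inner* if its limit lies in the open left half-plane, and *outer* otherwise.

Factor the characteristic polynomial accordingly as $d_{\rm in}d_{\rm out}$, and let $m=\deg d_{\rm in}$. Let $\mathcal K_{\rm in}$ and $\mathcal K_{\rm out}$ be the spaces of strictly proper fractions with these denominators. The subscripts "in" and "out" denote components in the corresponding partial fraction decomposition.

Call a sequence of strictly proper fractions *tame* if their degrees are bounded and their poles stay in a compact subset of the open left half-plane. By compactness, three measures of size are comparable for tame fractions: the $L^2$ norm, the size of the numerator over a monic denominator, and the maximum on a fixed contour enclosing that compact set.

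**Outer modes are nearly orthogonal to tame ones.** Define
$$\nu^2=\sum_{\lambda\text{ outer}}\frac{|\operatorname{Re}\lambda|}{(1+|\lambda|)^2}\ \longrightarrow\ 0 .$$
Enumerating the outer eigenvalues, $\mathcal K_{\rm out}$ has the Takenaka–Malmquist orthonormal basis
$$\frac{\sqrt{2|\operatorname{Re}\lambda_j|}}{s-\lambda_j}\prod_{i<j}\frac{s+\bar\lambda_i}{s-\lambda_i}.$$
Each basis function is $O(\nu)$ on compact subsets of the open right half-plane. So for $\phi\in\mathcal K_{\rm out}$, for $s$ in such a subset, and for tame $\psi$,
$$|\phi(s)|+|\phi'(s)|\lesssim\nu\|\phi\|,\qquad|\langle\phi,\psi\rangle|\lesssim\nu\|\phi\|\|\psi\|. \tag{14}$$
The second bound uses $\langle\phi,\psi\rangle=\frac1{2\pi i}\oint\phi(-s)\psi(s)\,ds$, with a contour in the left half-plane around the poles of $\psi$. In particular, $\|\phi_{\rm in}\|+\|\phi_{\rm out}\|\lesssim\|\phi\|$ for all $\phi\in\mathcal K_{\rm in}+\mathcal K_{\rm out}$.

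**Inner modes can be read out with bounded weights.** Every $\phi\in\mathcal K_{\rm in}$ can be written as
$$\phi=y^TRu,\qquad\text{with }y^TR\text{ tame and }|y|+\|y^TR\|\lesssim\|\phi\|. \tag{15}$$
To see this, enumerate the inner eigenvalues and take any $y$ with $y^Td_{\rm in}(A)=0$. Set $y_0=y$ and $y_j^T=y_{j-1}^T(A-\lambda_j)$. Then $y_m=0$, and
$$y^TR=\sum_{j=1}^m\frac{y_{j-1}^T}{(s-\lambda_1)\cdots(s-\lambda_j)} .$$
The numbers $y_{j-1}^Tu$ are the coefficients of $\phi=y^TRu$ in a convergent basis, so they are $O(\|\phi\|)$. Inequality (4) gives $|y_{j-1}|\lesssim|y_{j-1}^Tu|+|y_j|$, and downward induction gives the bounds in (15). The map $y\mapsto\phi$ is thus injective between spaces of dimension $m$, and hence onto.

**An adjoint formula.** For $\operatorname{Re}\lambda<0$,
$$\Big\langle\psi,\frac\phi{s-\lambda}\Big\rangle=\langle\psi^\lambda,\phi\rangle,\qquad\psi^\lambda(s)=\frac{\psi(-\lambda)-\psi(s)}{s+\lambda}. \tag{16}$$
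In the time domain, $\psi^\lambda$ is $h(t)=\int_0^\infty e^{\lambda t'}\psi(t+t')\,dt'$. If $\psi$ is tame, then so is $\psi^\lambda$, and a contour bound gives $\|\psi^\lambda\|\lesssim\|\psi\|/(1+|\lambda|)$.

Let a bar denote conjugation in the time domain. Since $\psi=-\lambda h-h'$, and $h(0)$ is the Laplace transform of $\psi$ at $-\lambda$, integration by parts gives
$$\operatorname{Re}\Big\langle\psi,\frac{\bar\psi}{s-\lambda}\Big\rangle=|\operatorname{Re}\lambda|\,\|h\|^2+\tfrac12|h(0)|^2\ \ge\ \tfrac12|\psi(-\lambda)|^2. \tag{17}$$
This inequality does not require $\psi$ to be tame.

### D.3 The limiting filter

The sequence $F$ is bounded in $L^2$, so we may assume that $F_{\rm in}$ converges. Write its limit in lowest terms as $F_\infty=p_0/d_0$, of order $k$. Then $d_0$ divides $d_\infty=\lim d_{\rm in}$. Set
$$E_\infty=F_\infty-F_*,\qquad q=\|F_{\rm out}\|^2,\qquad\zeta=\xi+q .$$
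Equations (9), (11) and (15) give
$$|\langle E,\phi\rangle|\lesssim\sqrt\xi\,\|\phi\|\qquad(\phi\in\mathcal K_{\rm in}). \tag{18}$$
Together with (11), this shows that $\langle E,F_{\rm out}\rangle=\langle E,F\rangle-\langle E,F_{\rm in}\rangle\to0$. By (14), the same quantity equals $q+O(\nu)$. Hence $\zeta\to0$ and $F\to F_\infty$ in $L^2$.

Next take a bounded sequence $\phi\in\mathcal K_{\rm in}$, and apply (10) with $z=u$ and $y$ from (15). The left side is $O(\xi)$. The noise term is $O(\sqrt\xi)$, because $y^TR$ is uniformly bounded on the imaginary axis. The barrier term is $\frac{\beta}{2\pi i}\oint\chi\phi\,ds=O(\beta)$, by (7). Thus $\langle E,F\phi\rangle\to0$.

In the limit, $E_\infty$ is orthogonal to both $b/d_\infty$ and $p_0b/(d_0d_\infty)$ whenever $\deg b<m$. Since $p_0$ and $d_0$ are coprime, these fractions span all strictly proper fractions with denominator $d_0d_\infty$. Therefore
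$$E_\infty\text{ vanishes at the negatives of the }k+m\text{ roots of }d_0d_\infty,\text{ with multiplicity.} \tag{19}$$

### D.4 Outer eigenvalues

Let $\lambda$ be an outer eigenvalue, with $y$, $w$ and $Z$ as in D.1. Put
$$\Lambda=1+|\lambda|,\qquad H=F+Z,\qquad\psi=H_{\rm in}-F_* .$$
Then $\psi$ is tame, $\psi\to E_\infty$, and $\|H_{\rm out}\|\lesssim\sqrt\zeta$. Also $E+Z=\psi+H_{\rm out}$.

Use $z=u+S\bar y$ in (13). For this choice, $Vz=\bar H$, $y^Tz=1+w^2$, and $|z|g\lesssim\xi$. We obtain
$$\Big\langle E+Z,\frac{\bar H_{\rm in}}{s-\lambda}\Big\rangle+\Big\langle\psi,\frac{\bar H_{\rm out}}{s-\lambda}\Big\rangle+\Big\langle H_{\rm out},\frac{\bar H_{\rm out}}{s-\lambda}\Big\rangle+\beta\chi(\lambda)(1+w^2)=O(\xi).$$
We estimate the four terms in order.

1. Write $\bar H_{\rm in}/(s-\lambda)=\bar H_{\rm in}(\lambda)/(s-\lambda)+\phi$ with $\phi\in\mathcal K_{\rm in}$. The distance from $\lambda$ to a fixed contour around the inner eigenvalues is $\gtrsim\Lambda$. So $|\bar H_{\rm in}(\lambda)|\lesssim1$ and $\|\phi\|\lesssim1/\Lambda$. By (12) and (18), the first term is $O(\xi+\sqrt\xi/\Lambda)$.
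2. By (16), the second term is $O(\sqrt\zeta/\Lambda)$.
3. By (17), the third term has real part at least $\frac12|H_{\rm out}(-\lambda)|^2$. By (12), $H_{\rm out}(-\lambda)=-\psi(-\lambda)+O(\xi)$.
4. By (7), the fourth term has real part at least $\beta/|\operatorname{Re}\lambda|-O(\beta)$.

Taking real parts gives
$$|\psi(-\lambda)|^2+\frac\beta{|\operatorname{Re}\lambda|}\ \lesssim\ \xi+\frac{\sqrt\zeta}\Lambda. \tag{20}$$

In particular, every eigenvalue satisfies $|\operatorname{Re}\lambda|\gtrsim\beta$. By (6),
$$\beta B\lesssim\sqrt\beta\le\xi^{3/2}. \tag{21}$$
The barrier and noise terms both vanish in the limit, so $\|E_\infty\|^2=2J_\infty>0$.

The numerator of $E_\infty$ has degree at most $n+k-1$. Hence (19) yields $k\le m<n\le N$. It follows that $F_\infty$ is a partial fit and that **an outer eigenvalue exists**.

We now use regularity. The quantity $(1+|s|)\,|\psi(s)-E_\infty(s)|$ tends to zero uniformly on the closed right half-plane. Since $-\lambda$ tends to the imaginary axis or to infinity, (R2) gives $|\psi(-\lambda)|\gtrsim1/\Lambda$. Substituting in (20) yields $1/\Lambda\lesssim\sqrt\zeta$ for every outer eigenvalue. Consequently,
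$$\zeta\|A\|^2\gtrsim1,\qquad\nu\lesssim\zeta^{1/4}. \tag{22}$$

### D.5 Inner eigenvalues

By (19), (R1) and (R3), the inner eigenvalues $\lambda_i$ have distinct limits. Call $\lambda_i$ *visible* if its limit is a pole of $F_\infty$, and *hidden* otherwise. For a hidden eigenvalue, (R3) gives $|E'(-\lambda_i)|\gtrsim1$.

Let $y_i$ now denote the normalized left eigenvectors, and put $w_i=|Gy_i|$. Decompose $v=\sum_ia_iy_i+v_{\rm out}$ along the spectral subspaces of $A^T$. Then
$$F_{\rm in}=\sum_i\frac{a_i}{s-\lambda_i},\qquad V_{\rm in}=\sum_i\frac{a_iy_i^T}{s-\lambda_i},\qquad V_{\rm out}=v_{\rm out}^TR .$$
The $a_i$ are bounded, and the visible ones are bounded away from zero. By (11) and (14), $\|V_{\rm in}G\|+\|V_{\rm out}G\|\lesssim\sqrt\xi$. Together with (12), this gives
$$|a_i|w_i\lesssim\sqrt\xi,\qquad|E(-\lambda_i)|\lesssim\xi+\sqrt\xi\,w_i,\qquad|a_iE(-\lambda_i)|\lesssim\xi. \tag{23}$$

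For $\phi=\sum_jb_j/(s-\lambda_j)+\phi_{\rm out}$, partial fractions give
$$\Big\langle E,\frac\phi{s-\lambda_i}\Big\rangle=-b_iE'(-\lambda_i)+\sum_{j\ne i}b_j\frac{E(-\lambda_j)-E(-\lambda_i)}{\lambda_j-\lambda_i}+O(\zeta^{1/4}\|\phi_{\rm out}\|). \tag{24}$$
To bound the remainder, split $E=(F_{\rm in}-F_*)+F_{\rm out}$. The first part contributes $O(\nu\|\phi_{\rm out}\|)$ by (14) and (16). The second contributes $O(\sqrt q\,\|\phi_{\rm out}\|)$. Then apply (22).

We combine (13) and (24) for two choices of $z$. First take $z=u$, so that $Vz=F$ and $b_j=a_j$. Using (23),
$$|a_iE'(-\lambda_i)|\lesssim\zeta^{3/4}+\sqrt\xi\,w_i. \tag{25}$$
Next, if $w_i>0$, take $z=S\bar y_i/w_i$. Then $|z|\lesssim1$, $\|Vz\|\le\sqrt\xi$, $b_i=a_iw_i$, and every $b_j$ is $O(\sqrt\xi)$. Hence
$$|a_iw_iE'(-\lambda_i)|\lesssim\zeta^{3/4}. \tag{26}$$
This bound is trivial when $w_i=0$.

**Hidden modes.** For these, (25) and (26) give
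$$|a_i|^2\lesssim|a_i|\zeta^{3/4}+\sqrt\xi\,|a_i|w_i\lesssim|a_i|\zeta^{3/4}+\zeta^{5/4},$$
so $|a_i|\lesssim\zeta^{5/8}$. Equations (23) and (26) then give $|a_iE(-\lambda_i)|\lesssim\zeta^{5/4}$. Writing $F_{\rm in}=F_{\rm vis}+F_{\rm hid}$, we conclude that
$$\|F_{\rm hid}\|^2+|\langle E,F_{\rm hid}\rangle|\lesssim\zeta^{5/4}. \tag{27}$$

**Visible modes.** For these, (23) gives $w_i\lesssim\sqrt\xi$. So $E$ and $E'$ are $O(\zeta^{3/4})$ at $-\lambda_i$, by (23) and (25).

Let $E_{\rm vis}=F_{\rm vis}-F_*=E-F_{\rm hid}-F_{\rm out}$. By (14), (22) and (27), both $E_{\rm vis}$ and $E_{\rm vis}'$ are $O(\zeta^{5/8})$ at these points. The derivatives of $\frac12\|E_{\rm vis}\|^2$ with respect to $a_i$ and $\lambda_i$ are $E_{\rm vis}(-\lambda_i)$ and $-a_iE_{\rm vis}'(-\lambda_i)$. So its gradient on $\mathcal R_k$ is $O(\zeta^{5/8})$.

Since $F_{\rm vis}\to F_\infty$, and this critical point is nondegenerate by (R1),
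$$\|E_{\rm vis}\|^2=2J_\infty+O(\zeta^{5/4}).$$

**The total filter error.** With $D=F_{\rm hid}+F_{\rm out}$, we have
$$\|E\|^2=\|E_{\rm vis}\|^2+2\langle E,D\rangle-\|D\|^2,\qquad\|D\|^2\ge\tfrac12q-\|F_{\rm hid}\|^2 .$$
Using (21) and (27), we arrive at
$$2(J_\beta-J_\infty)\le\|VG\|^2+2\langle E,F_{\rm out}\rangle-\tfrac12q+O(\zeta^{5/4}). \tag{28}$$

### D.6 The leading coefficient

We claim that
$$\|VG\|^2+2\langle E,F_{\rm out}\rangle\le\rho_0g+O(\zeta^{5/4}). \tag{29}$$

Suppose first that $S\succ0$. Integrating the time derivative of $|v_{\rm out}^Te^{At}|^2$ gives
$$|v_{\rm out}|^2\le2\|A\|\,\|V_{\rm out}\|^2\lesssim\rho\xi ,$$
so $|v_{\rm out}|g\lesssim\xi^{3/2}$. Apply (9) with $y=v_{\rm out}$, followed by (14) and (22):
$$\langle E,F_{\rm out}\rangle\le|v_{\rm out}|g-\|V_{\rm out}G\|^2+O(\nu\xi)\le O(\zeta^{5/4}).$$
Now (11) gives (29).

Suppose instead that $S=0$. Then
$$2\langle E,F\rangle=u^T\nabla_uJ_\beta+v^T\nabla_vJ_\beta\le\rho_0g .$$
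Also, (9), (15) and (22) give $|\langle E,F_{\rm in}\rangle|\lesssim g\le\xi/\rho\lesssim\zeta^{3/2}$. So (29) holds in this case too.

Finally, $\rho_0^2=\rho^2-\|A\|^2$, which implies $\rho_0g\le\xi\,(1-\|A\|^2/(2\rho^2))$. Insert this in (28) and (29). Use $\zeta^{5/4}\le2\xi^{5/4}+2q^{5/4}$, and absorb the $O(q^{5/4})$ term into $q/4$. The result is
$$2(J_\beta-J_\infty)\le\xi+O(\xi^{5/4})-\frac{\xi\|A\|^2}{2\rho^2}-\frac q4\le\xi+O(\xi^{5/4})-\frac{\zeta\|A\|^2}{4\rho^2}.$$
By (22), the subtracted term is at least a positive constant times $\rho^{-2}$. Thus (5) holds along our subsequence for all large $K$, a contradiction. ∎

## E Derivation of global convergence

This appendix proves Theorem 2.

**The imbalance stays positive.** In either case of the theorem, ordinary gradient flow has $C(\tau_0)\succ0$ at some time $\tau_0$ in its interval of existence. In case (b), take $\tau_0=0$. In case (a), this follows from (3) and $Q(0)\succ0$.

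This property is open in the initial condition. It is also the only consequence of (a) or (b) that we use, so the assertion about neighborhoods will follow. By continuous dependence and (3), there is $\epsilon>0$ such that
$$C(\theta_\beta(\tau))\succeq\epsilon I\qquad\text{for all }\tau\ge\tau_0\text{ and all small }\beta>0 .$$

Define
$$M(\tau)=\limsup_{\beta\to0}J_\beta(\theta_\beta(\tau)),\qquad J_\infty=\lim_{\tau\to\infty}M(\tau).$$
The limit exists because $M$ is nonincreasing. By (8) and the monotonicity of $J_\beta$ along its flow, it suffices to prove that $J_\infty=0$. Suppose that $J_\infty>0$, and take $K$ from Proposition 3.

**Choice of constants.** Let $h(x)=x-Kx^{5/4}$. Choose $0<x_0\le1/K$ with $Kx_0^{1/4}\le1/8$. On $[0,x_0]$ we then have $h(x)\ge\frac78x$ and $h'(x)\ge\frac12$. Set $c=\min\{1/(2K),\ \epsilon x_0/4\}$.

Choose $\tau_1\ge\tau_0$ with $M(\tau_1)<J_\infty+x_0/4$, and let $\ell_1$ bound $\|\theta_\beta(\tau_1)\|$ for all small $\beta$. For $\tau\ge\tau_1$, define
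$$\ell(\tau)=\ell_1+\int_{\tau_1}^\tau\|\nabla J_\beta\|\,d\tau',\qquad x(\tau)=2(J_\beta-J_\infty)+\frac c{\ell^2}.$$
Note that $\ell\ge\|\theta_\beta\|\ge\sqrt\epsilon$.

Fix $\ell_2>\ell_1$, to be chosen below independently of $\beta$. Take $\beta$ small enough that $J_\beta(\theta_\beta(\tau_1))\le J_\infty+x_0/4$ and $\beta^{1/3}\le c/(4\ell_2^2)$.

**A differential inequality.** Consider times at which $x>0$ and $\ell\le\ell_2$. Our choices give $|J_\beta-J_\infty|\le1/K$ and $x+c/\ell^2\le x_0$. Proposition 3 gives $\xi+K\xi^{5/4}\ge x+c/\ell^2$, and hence
$$\xi\ge h\Big(x+\frac c{\ell^2}\Big)\ge h(x)+\frac c{2\ell^2}.$$
Subtracting $\beta^{1/3}$ yields
$$\ell\,\|\nabla J_\beta\|\ge h(x)+\frac c{4\ell^2}. \tag{30}$$
We can therefore use $\ell$ as the independent variable. Since $dJ_\beta/d\ell=-\|\nabla J_\beta\|$,
$$\frac{dx}{d\ell}\le-\frac{2h(x)}\ell-\frac{2c}{\ell^3}.$$
The bound $h(x)\ge\frac78x$ first gives $x\le x_0(\ell_1/\ell)^{7/4}$. Substituting this back,
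$$\frac d{d\ell}(\ell^2x)\le2K\ell\,x^{5/4}-\frac{2c}\ell\le K'\ell^{-19/16}-\frac{2c}\ell ,$$
where $K'$ is independent of $\beta$ and $\ell_2$.

The first term on the right is integrable at infinity and the second is not. We can thus choose $\ell_2$, independently of $\beta$, so that $x$ cannot remain positive until $\ell=\ell_2$.

**The level is crossed in bounded time.** While $x>0$, (30) gives $d\ell/d\tau\ge c/(4\ell_2^3)$. So by time $T=\tau_1+4\ell_2^4/c$, the flow has reached a point with $x\le0$ and $\ell\le\ell_2$. For all sufficiently small $\beta$, it follows that
$$J_\beta(\theta_\beta(T))\le J_\infty-\frac c{2\ell_2^2}.$$
This contradicts $M(T)\ge J_\infty$. Therefore $J_\infty=0$. ∎
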